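# The distillation of causal influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability distribution over functions describes partial knowledge of how one variable depends on another. Such distributions were recently made the objects of a resource theory. We ask at what rate many copies of one can be converted into a perfectly known identity function. This *distillable influence* differs from the Shannon capacity, because a single draw of the functions must deliver every message correctly. First, we compute the cost of the reverse conversion and derive general bounds on distillation. We then determine the distillable influence exactly, with a strong converse, on a full-dimensional set of bit-to-bit resources. It equals $1-h(p)$, where $h$ is the binary entropy and $1-p$ is the weight of the likelier bijection. A reset, which corrupts only one of the two inputs, is therefore as harmful as a flip. For every bit-to-bit resource, we decide whether distillation attains the Shannon capacity and whether it is reversible. Finally, we extend the exact formula to a class of resources with larger output alphabets.

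## 1 Introduction

A functional causal model contains more information than the conditional probabilities it induces. It also specifies what an effect would have been had its cause taken another value [2]. Ansanelli et al. [1] used the formalism of resource theories [3] to quantify this information. In their theory $\mathbf{RTKnowCaus}$, a resource is a probability distribution over functions, and the free operations are correlated pre- and post-processings. They give a linear program for exact conversion between single copies, and a complete set of three monotones for binary variables.

In this work, we consider many copies. The natural unit of resource is a bit that is known with certainty to be copied from cause to effect. We ask how many such bits per copy can be extracted from a resource $\mathbb P$, and how many are needed to create it. We call these rates the *distillable influence* $D(\mathbb P)$ and the *influence cost* $K(\mathbb P)$.

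For stochastic maps with shared randomness, both rates equal the Shannon capacity $C$, by the coding theorem and its reverse [4]. For distributions over functions, the three quantities separate. The cost is easy to compute. The distillable influence is a coding capacity that, to our knowledge, has not been studied.

Our main result, Theorem 7, concerns binary variables. Suppose that the identity has weight $1-p>1/2$, and that each of the two constant functions has weight at most
$$\min\left\{\frac p2,\ \frac{(1-2p)^2}{25}\right\}.$$
Then $D(\mathbb P)=1-h(p)$, and at every higher rate the probability of success decays exponentially. The quadratic restriction is necessary up to a constant factor (Proposition 8). We also show that a bit-to-bit resource of positive capacity has $D<C$ as soon as it gives any weight to a constant function (Theorem 9). Section 5 treats larger alphabets, and Section 6 discusses related work.

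The main difficulty is the upper bound, which must hold for all codes. We prove it by constructing a confounder between the message and the functions.

### 1.1 Motivation: a memory whose faults are permanent

Suppose that Alice writes to a memory with $n$ binary cells and Bob reads it. Each cell applies one of four functions: the identity $\mathtt I$, the flip $\mathtt F$, or a reset $\mathtt R_0$ or $\mathtt R_1$ to a constant. The functions are drawn independently at manufacture and never change. Neither party knows them. Alice and Bob want a code for which almost every manufactured memory stores *every* message correctly.

Compare two manufacturing processes:
$$\mathbb P^1=0.97[\mathtt I]+0.03[\mathtt F],\qquad \mathbb P^2=0.94[\mathtt I]+0.03[\mathtt R_0]+0.03[\mathtt R_1].$$
Here $[f]$ is the point distribution on $f$. Both processes induce the binary symmetric channel with error probability $0.03$. They are equally good for any one message fixed in advance.

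Under $\mathbb P^1$, all messages suffer the same errors, so a good linear code serves them all at once. Under $\mathbb P^2$, a typical message disagrees with half of the stuck cells, but some messages may disagree with all of them. One could protect against all $6\%$ of faulty cells. One could also try to design a code that contains no such unlucky messages. We will show that the first strategy is optimal.

## 2 Preliminaries

### 2.1 The resource theory

We recall the setting of Ref. [1]. A resource $\mathbb P$ is the law of a random function $F:\mathcal X\to\mathcal Y$ between finite sets. A free operation draws a pair $(f_{\rm pre},f_{\rm post})$ independently of $F$ and returns the law of $f_{\rm post}\circ F\circ f_{\rm pre}$. The free resources are those supported on constant functions.

The resource $\mathbb P^{\otimes n}$ is the law of $F^n=(F_1,\dots,F_n)$, where the $F_i$ are independent copies of $F$ acting on separate coordinates. We write $\mathtt I_M$ for the identity on $M$ points. We write $C(\mathbb P)$ for the Shannon capacity of the induced channel $\Pr[F(x)=y]$.

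For a bit-to-bit resource, $\beta=\mathbb P(\mathtt I)+\mathbb P(\mathtt F)$ is the probability of causal connection. When $\beta>0$, the polarization is $|\alpha|=|\mathbb P(\mathtt I)-\mathbb P(\mathtt F)|/\beta$. These are two of the three monotones of Ref. [1].

### 2.2 Information theory

We use standard properties of the entropy $H$, the mutual information $I$ and the relative entropy $\mathrm{KL}$ [5]. Rates and entropies are in bits. The exceptions are this subsection, Section 3.4 and Appendices A–C, where all of them, including $h$, are in nats.

Pinsker's inequality states that $\mathrm{KL}(\mu\|\nu)\ge\frac12\|\mu-\nu\|_1^2$. For Bernoulli laws with parameters $a$ and $b$,
$$\mathrm{KL}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{1}$$
A law $\pi$ on $\{0,1\}$ with bias $m=\pi(0)-\pi(1)$ has entropy deficit
$$\ln2-H(\pi)=\phi(m):=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},\qquad \frac{m^2}2\le\phi(m)\le m^2\ln2.\tag{2}$$

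We also use McDiarmid's inequality [6]. If a function $g$ of $n$ independent variables changes by at most $1$ when one variable changes, then $\Pr[g\le\mathbb Eg-t]\le e^{-2t^2/n}$ for all $t\ge0$.

## 3 Cost and distillation

### 3.1 Conversion rates

Let $M=\lceil2^{nR}\rceil$. The **distillable influence** $D(\mathbb P)$ is the supremum of the rates $R\ge0$ for which free operations take $\mathbb P^{\otimes n}$ to within total variation distance $o(1)$ of $[\mathtt I_M]$. The **influence cost** $K(\mathbb P)$ is the infimum of the rates $R\ge0$ for which they take $[\mathtt I_M]$ to within distance $o(1)$ of $\mathbb P^{\otimes n}$. Both are monotones, since free operations compose and do not increase the distance.

**Proposition 1.** *$K(\mathbb P)=\mathbb E\log|\mathrm{Im}\,F|$. In particular, $K=\beta$ for bit-to-bit resources.*

*Proof.* A function factors through $\mathtt I_M$ exactly when its image has at most $M$ points [1, Proposition 1]. The common cause can select any such function together with a factorization. The resources obtainable from $[\mathtt I_M]$ are therefore exactly those supported on these functions. Their least distance from $\mathbb P^{\otimes n}$ is $\Pr[\sum_i\log|\mathrm{Im}\,F_i|>\log M]$. The claim follows from the law of large numbers. ∎

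For distillation, the distance to the target is $1-s$, where
$$s=\Pr\big[f_{\rm post}\circ F^n\circ f_{\rm pre}=\mathtt I_M\big]$$
is the *success probability*. It is linear in the free operation, so deterministic processings suffice. If $s>0$, then $f_{\rm pre}$ is injective. A protocol thus consists of a code $\mathcal C\subseteq\mathcal X^n$ and a decoder. It succeeds when the decoder maps $F^n(x)$ to $x$ for all $x\in\mathcal C$ simultaneously.

This criterion has a causal interpretation. Let the message be correlated arbitrarily with $F^n$, while $F^n$ keeps its law. The largest error probability that can result is exactly $1-s$, attained by choosing a failing message whenever one exists. Hence $D$ is the rate of communication that remains reliable under arbitrary confounding of the message and the mechanism.

**Proposition 2.** *Every resource satisfies $D\le C\le K$. Moreover, $D>0$ if and only if $C>0$.*

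*Proof.* A distillation code is a channel code with maximal error at most $1-s$, so $D\le C$. For $X$ independent of $F$,
$$I(X;F(X))\le I(X;F(X)\mid F)\le\mathbb E\log|\mathrm{Im}\,F|,$$
so $C\le K$.

If $C>0$, some two inputs have output laws $W\ne W'$, and then $z=\sum_y\sqrt{W(y)W'(y)}<1$. Draw $M$ codewords independently and uniformly over these two inputs, and decode by maximum likelihood. By the Bhattacharyya bound, a given ordered pair of messages is confused with probability at most $((1+z)/2)^n$. A union bound over all pairs gives $D\ge\frac12\log\frac2{1+z}>0$. ∎

For example, $\frac12[\mathtt I]+\frac12[\mathtt F]$ costs a full bit and yields nothing. It is an analogue of a bound entangled state [7].

### 3.2 A lower bound for a binary cause

For $\mathcal X=\{0,1\}$, define
$$H^*(\mathbb P)=\max H(X\mid F(X)),$$
where the maximum is over all joint laws of $(X,F)$ with $F\sim\mathbb P$. This is the greatest uncertainty about the cause that confounding can leave to an observer of the effect.

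**Proposition 3.** *If $\mathcal X=\{0,1\}$, then $D(\mathbb P)\ge1-H^*(\mathbb P)$. A bit-to-bit resource with $\mathbb P(\mathtt I)=1-p\ge1/2$ satisfies $D(\mathbb P)\ge1-h(p)$.*

*Proof.* Fix a strictly positive conditional distribution $Q(x|y)$, and put
$$\ell(f)=\max_x\log\frac1{Q(x|f(x))}.$$
Let $\mathcal C$ be the kernel of a uniformly random $k\times n$ binary matrix. It has at least $2^{n-k}$ elements and contains each nonzero word with probability $2^{-k}$. Decode $y$ to a codeword $x$ maximizing $\prod_iQ(x_i|y_i)$.

Suppose that some codeword $x$ is decoded as $x\oplus c$ with $c\ne0$. Identifying $c$ with its support, we have
$$1\le\prod_{i\in c}\frac{1-Q(x_i|F_i(x_i))}{Q(x_i|F_i(x_i))}\le\prod_{i\in c}\big(2^{\ell(F_i)}-1\big).$$
The last product does not depend on $x$. The number of words $c$ for which it is at least $1$ is bounded by its sum over all $c$, which is $2^{\sum_i\ell(F_i)}$.

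Given $F^n$, the failure probability is therefore at most $2^{\sum_i\ell(F_i)-k}$. The law of large numbers gives $D\ge1-\mathbb E\ell(F)$.

By the minimax theorem [8], applied on the compact convex set of joint laws,
$$\inf_Q\mathbb E\ell(F)=\inf_Q\max_{(X,F)}\mathbb E\log\frac1{Q(X|F(X))}=\max_{(X,F)}H(X\mid F(X)).$$
This proves the first claim. The second is trivial for $p=0$. For $p>0$, take $Q(y|y)=1-p$, which gives $\mathbb E\ell(F)=h(p)$. ∎

The duality in the last display is the familiar one between logarithmic loss and maximum entropy [9]. The bit-to-bit bound also follows from the classical fact that the correctable errors of a binary linear code can be chosen closed under taking subsets [10].

### 3.3 Upper bounds from a sequential confounder

We first show that any confounder gives an upper bound. The proof adapts the blowing-up method [11, 12].

**Lemma 4.** *Suppose that a code of size $M$ has success probability $s\ge e^{-2\delta^2n}$, where $0<\delta\le1/2$. Let $X^n$ be uniform on the code and arbitrarily correlated with $F^n\sim\mathbb P^{\otimes n}$, and let $Y^n=F^n(X^n)$. Then*
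$$\log M\le I(X^n;Y^n)+n\big(h(\delta)+\delta\log|\mathcal Y|\big).$$

*Proof.* Let $G$ be the set of tuples of functions on which the code succeeds, and let $\Delta$ be the Hamming distance from $F^n$ to $G$. McDiarmid's inequality gives $s\le e^{-2(\mathbb E\Delta)^2/n}$, so $\mathbb E\Delta\le\delta n$.

Let $\tilde F^n\in G$ be nearest to $F^n$, and put $\tilde Y^n=\tilde F^n(X^n)$. Then $\tilde Y^n$ determines $X^n$ and differs from $Y^n$ in at most $\Delta$ places. By Fano's inequality and concavity,
$$H(X^n|Y^n)\le\sum_iH(\tilde Y_i|Y_i)\le n\big(h(\delta)+\delta\log|\mathcal Y|\big).\qquad∎$$

We now build the confounder. A *kernel for* a law $\pi$ on $\mathcal X$ is a conditional distribution $V_\pi(f|x)$ satisfying
$$\sum_x\pi(x)V_\pi(\cdot|x)=\mathbb P.\tag{3}$$
The choice $V_\pi(\cdot|x)=\mathbb P$ is always available, and we call it the *independent kernel*.

Fix a kernel for every $\pi$. Given a random word $X^n$, generate $F_1,\dots,F_n$ in order:

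1. Let $\pi_i$ be the conditional law of $X_i$ given $F^{i-1}=(F_1,\dots,F_{i-1})$.
2. Using fresh randomness, draw $F_i$ from $V_{\pi_i}(\cdot|X_i)$, and put $Y_i=F_i(X_i)$.

By Eq. (3), the law of $F_i$ given $F^{i-1}$ is $\mathbb P$. Thus $F^n\sim\mathbb P^{\otimes n}$ exactly, and Lemma 4 applies.

Let $W_{\pi,x}$ be the law of $f(x)$ when $f\sim V_\pi(\cdot|x)$. For a reference law $\nu$ of full support on $\mathcal Y$, set
$$J(\pi)=\sum_x\pi(x)\,\mathrm{KL}(W_{\pi,x}\|\nu).$$
Given $(X^n,F^{i-1})$, the output $Y_i$ has law $W_{\pi_i,X_i}$. Since $H(Y_i|X^n,Y^{i-1})\ge H(Y_i|X^n,F^{i-1})$, it follows that
$$\sum_i\mathbb E\log\frac1{\nu(Y_i)}-H(Y^n|X^n)\le\sum_i\mathbb EJ(\pi_i).\tag{4}$$

**Lemma 5.** *For every choice of kernels, every such $\nu$, and every $w\in[0,1]$,*
$$D(\mathbb P)\le\sup_\pi\big[(1-w)J(\pi)+wH(\pi)\big].$$

*Proof.* Consider codes with $s\to1$, and let $X^n$ be uniform on the code. Since $H(Y^n)\le\sum_i\mathbb E\log(1/\nu(Y_i))$, Lemma 4 and Eq. (4) give
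$$\log M\le\sum_i\mathbb EJ(\pi_i)+o(n).$$
Also, $F^{i-1}$ is generated from $X^{i-1}$ and independent randomness. Hence
$$\log M=\sum_iH(X_i|X^{i-1})\le\sum_iH(X_i|F^{i-1})=\sum_i\mathbb EH(\pi_i).$$
Combine the two bounds with weights $1-w$ and $w$. ∎

### 3.4 A sharper bound for a binary cause

The confounder has the most freedom when $X_i$ cannot be predicted from the earlier functions. A code can restrict it by making $X_i$ predictable. However, such redundancy also lowers the entropy of the output. The next lemma weighs these two effects against each other, and it is the key to the exact results.

The proof compares the output with that of an erasure channel, by the telescoping identity of Csiszár and Körner [13]. This use of an auxiliary receiver comes from network information theory [14, 15]. All quantities in this subsection are in nats.

**Lemma 6.** *Let $\mathcal X=\{0,1\}$, and let $\sigma:\mathcal Y\to[-1,1]$ have mean zero under $\nu$. Let $0<\theta\le1$, and put*
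$$\lambda=\theta^2/2,\qquad\theta_{\pi,x}=(-1)^x\sum_yW_{\pi,x}(y)\sigma(y).$$
*Suppose that there is a number $\Lambda$ such that, for every $\pi$, the kernel satisfies the following conditions.*

*(i) There is a probability distribution $N_\pi$ with $V_\pi(\cdot|x)\ge(1-\lambda)N_\pi$ for both $x$.*

*(ii) $\displaystyle J(\pi)+\frac54\sum_x\pi(x)(\theta_{\pi,x}-\theta)^2\le\Lambda+\lambda\big(\ln2-H(\pi)\big)$.*

*Then $D(\mathbb P)\le\Lambda$. At every rate above $\Lambda$, the success probability decays exponentially in $n$.*

*Proof.* By Lemma 4, it suffices to show that the sequential confounder gives $I(X^n;Y^n)\le n\Lambda$ for every law of $X^n$.

Let $Z_i$ equal $X_i$ with probability $\lambda$ and be erased otherwise. The erasures are independent of one another and of $(X^n,F^n)$.

**Step 1: the erasure channel reveals more than the functions do.** By (i), the joint law of $(X^n,F^n)$ can also be produced from the outputs of such an erasure channel. When letter $j$ is erased, draw $F_j$ from $N_{\pi_j}$. Otherwise, draw it from
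$$\frac{V_{\pi_j}(\cdot|X_j)-(1-\lambda)N_{\pi_j}}{\lambda}.$$
Data processing in this second realization gives
$$H(X_i|Z^{i-1})\le H(X_i|F^{i-1})=\mathbb EH(\pi_i).\tag{5}$$
The two sides depend only on the laws of $(X^n,Z^n)$ and of $(X^n,F^n)$, respectively. Hence Eq. (5) also holds in the original realization, which we use from now on.

**Step 2: telescoping.** Put $U_i=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_n)$. Summing $H(Y_i,U_i)-H(Z_i,U_i)$ over $i$ gives
$$H(Y^n)-H(Z^n)=\sum_i\big[H(Y_i|U_i)-H(Z_i|U_i)\big].$$
By the independence of the erasures,
$$H(Z_i|U_i)=h(\lambda)+\lambda H(X_i|U_i),\qquad H(Z^n)=\sum_i\big[h(\lambda)+\lambda H(X_i|Z^{i-1})\big].$$
Together with Eq. (5), these yield
$$H(Y^n)\le\sum_i\big[H(Y_i|U_i)-\lambda H(X_i|U_i)+\lambda\,\mathbb EH(\pi_i)\big].\tag{6}$$

**Step 3: a bias in the input is visible in the output.** Fix $i$, and let
$$a=\mathbb E[(-1)^{X_i}\mid U_i],\qquad b=\mathbb E[\sigma(Y_i)\mid U_i].$$
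The tuple $(X^n,F^{i-1},Z^n)$ determines $U_i$, and given this tuple $Y_i$ has law $W_{\pi_i,X_i}$. Therefore
$$b-\theta a=\mathbb E\big[(-1)^{X_i}(\theta_{\pi_i,X_i}-\theta)\,\big|\,U_i\big].$$
By Jensen's inequality, $\mathbb E(b-\theta a)^2\le\mathbb E(\theta_{\pi_i,X_i}-\theta)^2$. By the Cauchy–Schwarz inequality,
$$(\theta a)^2\le\frac{b^2}{\ln2}+\frac{(b-\theta a)^2}{1-\ln2}.$$
Using Eq. (2) and $\frac{\ln2}{2(1-\ln2)}<\frac54$, we obtain
$$\lambda\big(\ln2-H(X_i|U_i)\big)\le\frac{\ln2}2\,\mathbb E(\theta a)^2\le\frac12\mathbb Eb^2+\frac54\mathbb E(\theta_{\pi_i,X_i}-\theta)^2.\tag{7}$$
Since $\sigma$ has mean zero under $\nu$ and $|\sigma|\le1$, Pinsker's inequality gives
$$H(Y_i|U_i)\le\mathbb E\ln\frac1{\nu(Y_i)}-\frac12\mathbb Eb^2.\tag{8}$$

Insert Eqs. (7) and (8) into Eq. (6). The terms in $b^2$ cancel. Subtracting $H(Y^n|X^n)$ and using Eq. (4), we find
$$I(X^n;Y^n)\le\sum_i\mathbb E\Big[J(\pi_i)+\frac54(\theta_{\pi_i,X_i}-\theta)^2-\lambda\big(\ln2-H(\pi_i)\big)\Big].$$
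Given $F^{i-1}$, the letter $X_i$ has law $\pi_i$. By (ii), each summand is therefore at most $\Lambda$. ∎

## 4 Bit-to-bit scenario

Pre-processing with $\mathtt F$ is a reversible free operation that exchanges $\mathtt I$ and $\mathtt F$ and fixes the resets. We may therefore assume that $\mathbb P(\mathtt I)\ge\mathbb P(\mathtt F)$. Throughout this section,
$$p=1-\mathbb P(\mathtt I),\qquad r=\max\{\mathbb P(\mathtt R_0),\mathbb P(\mathtt R_1)\}.$$

### 4.1 The exact rate

**Theorem 7.** *Suppose that $p<1/2$, $r\le p/2$ and $r\le(1-2p)^2/25$. Then*
$$D(\mathbb P)=1-h(p).$$
*At every higher rate, the success probability of every protocol decays exponentially in $n$.*

The proof is given in Appendix A. When $\pi_i$ is not too biased, the confounder applies each reset only to the input that it corrupts. Otherwise, it uses the independent kernel.

The condition $r\le p/2$ is equivalent to $|\mathbb P(\mathtt R_0)-\mathbb P(\mathtt R_1)|\le\mathbb P(\mathtt F)$. It holds automatically when the resets are equally likely. In the tetrahedron of all bit-to-bit resources, the theorem covers a neighbourhood of every point of the $[\mathtt I]$–$[\mathtt F]$ edge other than its endpoints and midpoint.

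When resets are frequent enough, the rate is low and the code has too few words to contain a worst case for every pattern of resets. The formula then fails.

**Proposition 8.** *If $p<1/2$ and both resets have weight at least $(1-2p)^2$, then $D(\mathbb P)>1-h(p)$.*

The proof is given in Appendix B. For equally likely resets, the formula thus holds when $r\le(1-2p)^2/25$ and fails when $r\ge(1-2p)^2$.

### 4.2 The gap to the Shannon capacity and irreversibility

The next result holds on the whole tetrahedron.

**Theorem 9.** *A bit-to-bit resource has $D=C$ if and only if $\beta=1$ or $C=0$. It has $D=K$ if and only if it is free or equals $[\mathtt I]$ or $[\mathtt F]$.*

*Proof.* If $C=0$, then $D=0$. If $\beta=1$, then $C=1-h(p)$, and Proposition 3 gives $D=C$.

Now let $C>0$ and $\beta<1$. Let $W_x$ be the law of $F(x)$, and let $\nu$ be the capacity-achieving output law, which has full support. An optimal input uses both letters, so $\mathrm{KL}(W_x\|\nu)=C$ for both $x$. On the support of $\mathbb P$, define
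$$j(f)=\log\frac{W_0(f(0))}{\nu(f(0))}-\log\frac{W_1(f(1))}{\nu(f(1))}.$$
Then $\mathbb Ej(F)=C-C=0$. Some reset $\mathtt R_y$ has positive weight, and $j(\mathtt R_y)=\log(W_0(y)/W_1(y))$ is nonzero because $C>0$.

For small $\tau$, the formula $V(f|x)=\mathbb P(f)\big(1-(-1)^x\tau j(f)\big)$ defines a kernel for the uniform law. At $\tau=0$ we have
$$J=C,\qquad\frac{dJ}{d\tau}=-\frac12\,\mathbb E\big[j(F)^2\big]<0.$$
Some joint law of $(X,F)$ with $X$ uniform therefore has $J=C-\eta$ with $\eta>0$.

For a general $\pi$, let $t=\min_x\pi(x)$. Mix this joint law, with weight $2t$, and the joint law in which $X$ is fixed at its likelier value, with weight $1-2t$. The quantity $J=\mathrm{KL}(P_{XY}\|P_X\times\nu)$ is convex in the joint law, so the resulting kernel has $J(\pi)\le C-2\eta t$. Lemma 5 gives
$$D\le\max_{0\le t\le1/2}\big[(1-w)(C-2\eta t)+w\,h(t)\big].$$

Choose $t_1\in(0,1/2)$ with $h(t_1)=C/2$. For $t\le t_1$, the bracket is at most $C-wC/2$. For $t\ge t_1$, it is at most $(1-w)(C-2\eta t_1)+w$. Both bounds are below $C$ for small $w>0$, so $D<C$.

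For the second claim, recall that $K=\beta$. If $\beta=0$, then $D=K=0$. If $0<\beta<1$, then either $D=0<K$ or $D<C\le K$. If $\beta=1$, then $D=1-h(p)$, which equals $K$ exactly when $p=0$. ∎

### 4.3 Back to the memory with permanent faults

The resources that induce the binary symmetric channel with error probability $\epsilon\le1/2$ are
$$(1-\epsilon-r)[\mathtt I]+(\epsilon-r)[\mathtt F]+r[\mathtt R_0]+r[\mathtt R_1],\qquad0\le r\le\epsilon.$$
For $\epsilon\le0.03$, Theorem 7 covers the entire family, because $(1-4\epsilon)^2/25>0.03$. Thus
$$D=1-h(\epsilon+r),\qquad C=1-h(\epsilon),\qquad K=1-2r.$$
The two processes of Section 1.1 are the endpoints for $\epsilon=0.03$.

| Resource | $D$ | $C$ | $K$ |
|---|---|---|---|
| $\mathbb P^1$ | 0.806 | 0.806 | 1 |
| $\mathbb P^2$ | 0.673 | 0.806 | 0.94 |
| $0.94[\mathtt I]+0.06[\mathtt F]$ | 0.673 | 0.673 | 1 |
| $\frac12[\mathtt I]+\frac12[\mathtt F]$ | 0 | 0 | 1 |

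A memory made by the second process stores no more than one in which every stuck cell is replaced by a cell that is always wrong.

## 5 Distillation beyond the bit-to-bit scenario

We first keep the cause binary and allow any finite set of effects. Fix an involution $y\mapsto\bar y$ of $\mathcal Y$, and put $\bar f(x)=\overline{f(1-x)}$. Call a resource *symmetric* if $\mathbb P(\bar f)=\mathbb P(f)$ for all $f$.

The functions with $f=\bar f$ generalize $\mathtt I$ and $\mathtt F$. Every binary-input symmetric channel is induced by a resource supported on them: draw $f(0)$ from the output law for input $0$, and set $f(1)=\overline{f(0)}$. Near these resources, Proposition 3 is tight.

**Theorem 10.** *Let $\mathbb P_0$ be supported on functions with $f=\bar f$. Suppose that $C(\mathbb P_0)>0$ and that every output letter occurs with positive probability for some input. Then every symmetric resource $\mathbb P$ sufficiently close to $\mathbb P_0$ satisfies*
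$$D(\mathbb P)=1-H^*(\mathbb P).$$

The proof is given in Appendix C. For larger input alphabets, we obtain the leading correction near the identity.

**Proposition 11.** *Let $\mathcal X=\mathcal Y$ have $q\ge2$ elements, and let $\mathbb P$ give weight $1-p$ to the identity. As $p\to0$,*
$$D(\mathbb P)=\log q-p\log\frac1p+O(p),$$
*where the implied constant depends only on $q$.*

The proof is given in Appendix D. To leading order, a fault that moves a single input is as harmful as one that moves them all.

## 6 Discussion

### 6.1 Connection with the monotones and the Average Causal Effect

Proposition 1 gives the monotone $\beta$ an operational meaning as a cost. The Average Causal Effect satisfies $|\mathrm{ACE}|=\beta|\alpha|$ [1], so under the hypotheses of Theorem 7,
$$D=1-h\!\left(\frac{\beta(1+|\alpha|)}2\right)=1-h\!\left(\frac{\beta+|\mathrm{ACE}|}2\right).$$
The third monotone of Ref. [1] does not enter.

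For a symmetric channel, the Shannon capacity is the last expression with $\beta$ replaced by $1$. The gap between the two is thus controlled by the probability of causal connection, which the statistics of the channel do not determine.

### 6.2 The relation to Shannon theory

The closest earlier work in information theory that we know is that of Yang, Xu, Chen and Zhang [16]. They decompose a channel into deterministic functions and study its capacity when the realized function is revealed to the encoder, the decoder, or both. In the classical theory of defective memories [17], the encoder likewise knows the faults. Here neither party learns anything about the realized functions. The decomposition matters only because the target is itself a function.

Adversarial channel models, such as those of Refs. [18–20], let the noise depend on the codeword. Our sequential confounder can be read as an online adversary, but it is subject to a different constraint: averaged over messages, its functions must be exactly independent with the prescribed law. Channels with a hidden confounder have also been studied as a problem of causal identification [21].

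## 7 Conclusions

The resource theory of knowledge of causal influence is asymptotically irreversible. Among bit-to-bit resources, only the free ones and the two known bijections can be distilled at the rate they cost. We determined the distillable influence on a full-dimensional set of these resources, and found that it distinguishes mechanisms that induce the same channel.

We have not determined $D$ on the whole tetrahedron. When resets are frequent, Proposition 8 shows that a different formula is needed. The other open regime is that of strongly unbalanced resets. Its simplest instance is $(1-p)[\mathtt I]+p[\mathtt R_0]$, for which our results give $1-h(p)\le D\le1-h(p)+O(p)$.

## Appendix A: Proof of Theorem 7

The lower bound is Proposition 3. For the upper bound, we work in nats and apply Lemma 6 with
$$\nu\text{ uniform},\qquad\sigma(y)=(-1)^y,\qquad\theta=1-2p,\qquad\Lambda=\ln2-h(p).$$
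Fix $\pi$, and write $m=\pi(0)-\pi(1)$ and $t=\min_x\pi(x)$. Let $\epsilon_x=W_{\pi,x}(1-x)$ be the error probability on input $x$. Then $\theta_{\pi,x}=1-2\epsilon_x$, and condition (ii) becomes
$$\sum_x\pi(x)\big[h(p)-h(\epsilon_x)+5(\epsilon_x-p)^2\big]\le\frac{\theta^2}2\,\phi(m).\tag{9}$$

If $r=0$, the independent kernel has $\epsilon_x=p$ and satisfies both conditions. Assume that $r>0$. The hypotheses imply $r\le1/32$: use $r\le p/2$ when $p\le1/16$, and $r\le\theta^2/25$ otherwise.

**• The case $t\ge1/7$.** Define probability distributions $A_0$, $A_1$ and $N$ by
$$rA_x=\mathbb P(\mathtt R_{1-x})[\mathtt R_{1-x}]+\big(r-\mathbb P(\mathtt R_{1-x})\big)[\mathtt F],$$
$$(1-2r)N=(1-p)[\mathtt I]+(p-2r)[\mathtt F].$$
Every function in the support of $A_x$ corrupts the input $x$, and $\mathbb P=rA_0+rA_1+(1-2r)N$. Take
$$V_\pi(\cdot|x)=u_xA_x+(1-u_x)N,\qquad u_x=\frac r{\pi(x)}.\tag{10}$$
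This satisfies Eq. (3). It also satisfies condition (i), since $u_x\le7r\le\theta^2/2$. Direct calculation gives
$$\sum_x\pi(x)u_x=2r,\qquad\sum_x\pi(x)(u_x-2r)^2=\frac{r^2m^2}{t(1-t)}\le\frac{49}6r^2m^2.\tag{11}$$

Since $1-\epsilon_x=(1-u_x)(1-p)/(1-2r)$, we have
$$\epsilon_x-p=\frac{1-p}{1-2r}\,(u_x-2r).$$
The prefactor is at most $1$ because $2r\le p$. By Eq. (11), $\sum_x\pi(x)\epsilon_x=p$, and therefore
$$\sum_x\pi(x)\big[h(p)-h(\epsilon_x)\big]=\sum_x\pi(x)\,\mathrm{KL}(\epsilon_x\|p).$$

By Eqs. (1) and (11), the left side of Eq. (9) is at most
$$\frac{49}6\,rm^2\left(\frac rp+\frac r{1-p}+5r\right)\le\frac{49}6\,rm^2\left(\frac12+\frac7{32}\right)\le6rm^2\le\frac{\theta^2m^2}4.$$
Since $\phi(m)\ge m^2/2$, Eq. (9) follows.

**• The case $t<1/7$.** Use the independent kernel, which satisfies (i). Now $\epsilon_x=p-\mathbb P(\mathtt R_x)\in[p-r,p]$, so the left side of Eq. (9) is at most
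$$L=h(p)-h(p-r)+5r^2.$$
Since $\ln2-h(1/7)>0.28$, the right side exceeds $0.14\,\theta^2$. We use the numerical bound $h(1/16)-h(1/32)<0.095$.

Suppose that $p\le1/16$. The function $h(p)-h(p/2)$ is increasing in this range, as its derivative is $\frac12\ln\frac{(1-p)^2}{p(2-p)}>0$. Since $r\le p/2$,
$$L<0.095+\frac5{1024}<0.1<0.14\cdot\frac{49}{64}\le0.14\,\theta^2.$$

Suppose that $p\ge1/16$. Then $p-r\ge1/32$. By concavity, the chord of $h$ over $[p-r,p]$ has slope at most that of the chord over $[1/32,1/16]$, which is below $3.04$. Hence
$$L\le\left(3.04+\frac5{32}\right)r<3.2\,r\le0.128\,\theta^2.$$

Thus Eq. (9) holds for every $\pi$, and Lemma 6 gives both the upper bound and the exponential decay. ∎

## Appendix B: Proof of Proposition 8

We work in nats. Put $\theta=1-2p$ and $r'=\min_y\mathbb P(\mathtt R_y)$, so that $0<\theta^2\le r'\le p/2$. By Eq. (2),
$$\ln2-h(p)=\phi(\theta)\le\frac{\theta^2}2+\Big(\ln2-\frac12\Big)\theta^4<\frac{\theta^2(1+\theta)}2\le r'(1-p).\tag{12}$$

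Fix a small $\delta>0$, and let $k=\lfloor n(h(p)-\delta^2)/\ln2\rfloor$. Take as the code the first $2^{n-k}$ words in the kernel of a uniformly random $k\times n$ binary matrix, and decode to a nearest codeword. The rate is at least $\ln2-h(p)+\delta^2$. We show that the failure probability tends to zero.

Let $S=\{i:F_i\ne\mathtt I\}$. With probability $1-o(1)$ we have $\big||S|-pn\big|\le n^{2/3}$, and we condition on such an $S$. For a codeword $x$, let $E_x\subseteq S$ be the set of its corrupted positions.

If $x$ is decoded as $x\oplus c$ with $c\ne0$, then $c$ lies in the kernel and $|c|\le2|c\cap E_x|$. Consequently,
$$|S\triangle c|=|S|+|c|-2|c\cap S|\le|S|-2\,|c\cap(S\setminus E_x)|.\tag{13}$$
Call $c\ne0$ a *candidate* if $|S\triangle c|\le|S|$. Call a candidate *regular* if
$$|S\triangle c|\ge|S|-2\delta n\qquad\text{and}\qquad|c\cap S|\ge\big(p(1-p)-\delta\big)n.$$

**• Counting candidates.** Let $T$ contain each position independently with probability $p$. Since $p<1/2$, each candidate equals $S\triangle T$ with probability at least
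$$p^{|S|}(1-p)^{n-|S|}=e^{-nh(p)-o(n)}.$$
There are thus at most $e^{nh(p)+o(n)}$ candidates.

By McDiarmid's inequality, $S\triangle T$ violates a regularity condition with probability at most $e^{-2\delta^2n+o(n)}$. At most $e^{n(h(p)-2\delta^2)+o(n)}$ candidates are therefore irregular. The probability that the kernel contains one of them is at most $e^{-\delta^2n+o(n)}$.

**• Regular candidates.** Fix the matrix, a codeword $x$ and a regular candidate $c$. By Eq. (13), decoding $x$ as $x\oplus c$ requires $|c\cap(S\setminus E_x)|\le\delta n$.

Given $S$, the positions $i\in c\cap S$ satisfy $F_i=\mathtt R_{x_i}$ independently, each with probability at least $r'/p$. Such positions lie outside $E_x$. The required event therefore has probability at most
$$e^{nh(\delta)}\,(1-r'/p)^{(p(1-p)-2\delta)n}\le e^{n[h(\delta)+\delta-r'(1-p)]}.$$

The expected number of pairs $(x,c)$, with $x$ a codeword and $c$ a candidate in the kernel, is at most $e^{n[\phi(\theta)+2\delta^2]+o(n)}$. By Eq. (12), the product of the last two bounds tends to zero when $\delta$ is small. ∎

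## Appendix C: Proof of Theorem 10

By Proposition 3, only the upper bound is needed. We work in nats.

The entropy $H(X|F(X))$ is concave in the joint law and invariant under $(x,f)\mapsto(1-x,\bar f)$. It therefore has an invariant maximizer. Under this law $X$ is uniform, and the conditional law $V^*$ of $F$ satisfies $V^*(f|0)=V^*(\bar f|1)$. In particular, $V^*(f|x)=\mathbb P(f)$ whenever $f=\bar f$. It follows that $V^*(\cdot|x)\to\mathbb P_0$ as $\mathbb P\to\mathbb P_0$.

Let $W_x^*$ be the output laws under $V^*$. The involution exchanges them. Set
$$\nu=\tfrac12(W_0^*+W_1^*),\qquad\sigma=\operatorname{sgn}(W_0^*-W_1^*),$$
$$\theta=\sum_yW_0^*(y)\sigma(y)=\tfrac12\|W_0^*-W_1^*\|_1,\qquad\Lambda=\mathrm{KL}(W_0^*\|\nu)=\ln2-H^*(\mathbb P).$$
Then $\nu(\bar y)=\nu(y)$ and $\sigma(\bar y)=-\sigma(y)$, so $\sigma$ has mean zero under $\nu$. As $\mathbb P\to\mathbb P_0$, the number $\theta$ has a positive limit and $\nu$ has a limit of full support.

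Let $2r$ be the total variation distance between $V^*(\cdot|0)$ and $V^*(\cdot|1)$, so that $r\to0$. If $r=0$, the independent kernel satisfies the conditions of Lemma 6 for every $\pi$. Otherwise, write
$$V^*(\cdot|x)=2rA_x+(1-2r)N,$$
where $(1-2r)N$ is the pointwise minimum of the two laws. The map $f\mapsto\bar f$ preserves $N$ and exchanges $A_0$ and $A_1$. Also, $\mathbb P=rA_0+rA_1+(1-2r)N$. We verify the conditions of Lemma 6, with $m$ and $t$ as in Appendix A.

**• The case $t\ge1/7$.** Use the kernel of Eq. (10). Condition (i) holds once $7r\le\theta^2/2$.

Let $L_u$ be the law of $f(0)$ for $f\sim uA_0+(1-u)N$. Then $W_{\pi,0}=L_{u_0}$, while $W_{\pi,1}$ is the image of $L_{u_1}$ under the involution. Moreover, $\sum_x\pi(x)L_{u_x}=L_{2r}=W_0^*$. Hence, by data processing,
$$J(\pi)-\Lambda=\sum_x\pi(x)\,\mathrm{KL}(L_{u_x}\|L_{2r})\le\sum_x\pi(x)\,\mathrm{KL}(u_x\|2r).$$
We also have $|\theta_{\pi,x}-\theta|\le2|u_x-2r|$. By Eqs. (1) and (11), the left side of (ii) is at most
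$$\Lambda+\frac{49}6r^2m^2\left(\frac1{2r(1-2r)}+5\right).$$
For $\mathbb P$ close to $\mathbb P_0$, this is at most $\Lambda+\theta^2m^2/4$ for every $m$. Condition (ii) follows from Eq. (2).

**• The case $t<1/7$.** Use the independent kernel. Its output laws do not depend on $\pi$ and have the same limits as the $W_x^*$. The left side of (ii) is therefore $\Lambda+o(1)$ as $\mathbb P\to\mathbb P_0$, uniformly in $\pi$. The right side exceeds $\Lambda+0.14\,\theta^2$.

Lemma 6 now gives $D(\mathbb P)\le\Lambda$. ∎

## Appendix D: Proof of Proposition 11

Assume that $0<p<1/(2q)$.

**• Upper bound.** Apply Lemma 5 with $\nu$ uniform. For each function $f$ other than the identity, choose a point $x_f$ that it moves.

Suppose that $\min_x\pi(x)\ge1/(2q)$. Put mass $\mathbb P(f)$ on each pair $(x_f,f)$, and pair the remaining mass of $\pi$ with the identity. Then $\Pr[Y\ne X]=p$, and $W_{\pi,x}(y)\le2qp$ whenever $y\ne x$. Therefore
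$$J(\pi)=\log q-H(Y|X)\le\log q-g,\qquad g=p\log\frac1{2qp}.$$

For every other $\pi$, use the independent kernel. Then $J(\pi)\le\log q$, and Pinsker's inequality gives $H(\pi)\le\log q-\kappa$ with $\kappa=1/(2q^2)$. Taking $w=g/(g+\kappa)$, we obtain
$$D\le\log q-\frac{g\kappa}{g+\kappa}\le\log q-g+\frac{g^2}\kappa=\log q-p\log\frac1p+O(p).$$

**• Lower bound.** Embed $\mathcal X$ in a prime field of order $q'\le2q$, and draw a uniformly random $k\times n$ matrix over this field. Some coset of its kernel contains at least $q^n/q'^k$ words of $\mathcal X^n$. Use these as the code, and decode to a nearest codeword.

Let $S$ be the set of positions at which $F_i$ is not the identity. Suppose that $x$ is decoded as $x'\ne x$. The received word agrees with $x$ outside $S$ and is within distance $|S|$ of $x'$. Hence $x'-x$ is a nonzero word of the kernel with at most $|S|$ nonzero entries outside $S$.

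Fix $p<p'<1/2$. With probability $1-o(1)$ we have $|S|\le p'n$. At most $2^{nh(p')}q'^{\,2p'n}$ words then have at most $|S|$ nonzero entries outside $S$, and each nonzero one lies in the kernel with probability $q'^{-k}$. A union bound, followed by the limit $p'\to p$, gives
$$D\ge\log q-h(p)-2p\log(2q)=\log q-p\log\frac1p+O(p).\qquad∎$$
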